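\documentclass[12pt,reqno]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=red]{hyperref}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bC}{\mathbb{C}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The resolvent of a product of two marginals]{A short derivation of the asymptotic resolvent of a product of two marginals of a Gaussian tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the product of the two marginals $V_{AB}$ and $V_{AC}$ of a complex Gaussian tensor of format $N_A\times m\times m\times N_D$, where $m$ is fixed, $N_A\to\infty$ and $N_D/N_A\to c\in(0,\infty)$. Dartois showed that the generating function $W(z)$ of its limiting moments, the resolvent, satisfies an explicit algebraic equation, of degree six when $m\ge2$. His proof combines a decomposition of planar maps with a Gr\"obner basis computed by machine. We prove the same theorem by hand, starting from Wick's formula. A Catalan-type recursion gives three quadratic relations, and the equation follows on multiplying two forms of one of them. It comes out as an equation of degree at most three in $W(zW+c-1)$, which explains why it can be solved by radicals.
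\end{abstract}

\maketitle

\noindent{\bf Keywords:} random tensors, marginals, random matrix products, resolvent, Wick's formula, non-crossing pairings

\section{Introduction}

This note concerns a theorem of Dartois \cite[Theorem 3.1]{Dar19}. Let $X$ be a complex Gaussian tensor in $\mathcal H_A\otimes\mathcal H_B\otimes\mathcal H_C\otimes\mathcal H_D$, let $V_{AB}$ and $V_{AC}$ be its marginals on the indicated factors, and set $P=V_{AB}^{1/2}V_{AC}V_{AB}^{1/2}$. In the \emph{unbalanced regime}, $\dim\mathcal H_B=\dim\mathcal H_C=m$ is fixed, while the two other dimensions grow with $N_D/N_A\to c\in(0,\infty)$. Dartois, Lionni and Nechita \cite{DLN} computed the limiting joint moments of the marginals in this regime and found that they are not asymptotically free. The theorem of \cite{Dar19} is an explicit algebraic equation for the limiting resolvent $W(z)$ of the rescaled matrix $P$.

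The proof in \cite{Dar19}, the only one we know of, has five steps. It takes from \cite{DLN} an expansion of the moments over weighted planar maps, decomposes these maps into petals, and sums sequences of petals with a transfer matrix. It then eliminates three unknowns by a Gr\"obner basis computation in Magma, and removes a spurious factor from the resulting polynomial of degree seven.

The proof given here assumes only Wick's formula and uses none of these tools. We write the marginals as $GG^*$ and $HH^*$ and work with the matrices $G$ and $H$ themselves. The weight of a Wick pairing is then a product over its pairs, so it is enough to ask with which letter the first letter of $GG^*HH^*GG^*\cdots$ is paired. This gives three quadratic relations. The elimination takes a few lines once one aims at $T=W(zW+c-1)$ rather than at $W$. With $y=1/m$, the outcome is
\[
 zT\Bigl[\bigl(1+(1-y^2)T\bigr)^2-4T\Bigr]=c+(c-1)(c-y^2)T .
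\]
When expanded, this is exactly the equation of \cite{Dar19}.

Several ingredients are known. The reduction of Gaussian moments to non-crossing pairings is classical \cite[Lecture 22]{NS}. For two matrices with entrywise correlation it was carried out by Bhattacharjee, Bose and Dey \cite{BBD}, and Lemma \ref{lem:wick} is the analogue for our pair. Joint limits of flattenings of a tensor are studied in \cite{DMN}, and Schwinger--Dyson equations for a product of independent Ginibre matrices in \cite{DF}. The derivation closest to our recursion is that of Vinayak \cite{Vin}, who used leading-order contractions to obtain an implicit system for the singular values of a product of two correlated real Gaussian matrices. Products of coupled matrices have also been analysed by determinantal methods \cite{AS,SZ}. Up to normalization, $T$ is the $H$-transform of rectangular free probability \cite{BG}, and the same combination organizes a different sextic equation in \cite{Kan}. What we add is the direct passage from the tensor to the three relations, and their elimination by hand.

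\medskip
\noindent\textbf{Organization of the paper:} Section \ref{sec:marginals} sets up the model and proves the recursion for words in $G$ and $H$. Section \ref{sec:unbalanced} states the result, Theorem \ref{thm:main}, derives the three relations in Proposition \ref{prop:system}, and deduces the theorem from them.

\section{The two marginals}\label{sec:marginals}

\subsection{Flattenings}
Throughout, $m\ge1$ is a fixed integer, $y=1/m$, and limits are taken as $N_A\to\infty$ with $N_D/N_A\to c\in(0,\infty)$. The entries $X_{aijd}$, where $1\le a\le N_A$, $1\le i,j\le m$ and $1\le d\le N_D$, are independent standard complex Gaussian variables. After identifying $\mathcal H_B$ with $\mathcal H_C$, the marginals are the matrices
\[
 (V_{AB})_{ai,a'i'}=\sum_{j,d}X_{aijd}\overline{X_{a'i'jd}},\qquad
 (V_{AC})_{ai,a'i'}=\sum_{j,d}X_{ajid}\overline{X_{a'ji'd}} .
\]
Define two $mN_A\times mN_D$ matrices by
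\[
 G_{ai,dj}=\frac{X_{aijd}}{\sqrt{mN_A}},\qquad H_{ai,dj}=\frac{X_{ajid}}{\sqrt{mN_A}} .
\]
Then $V_{AB}=mN_A\,GG^*$ and $V_{AC}=mN_A\,HH^*$. Writing $\tr$ for the trace of a square matrix divided by its size, we have
\begin{equation}\label{eq:P}
 \frac{\Tr(P^n)}{(mN_A)^{2n+1}}=\tr\bigl((GG^*HH^*)^n\bigr).
\end{equation}
The covariances of the entries are
\begin{equation}\label{eq:cov}
\begin{gathered}
 \bE\bigl(G_{ai,dj}\overline{G_{a'i',d'j'}}\bigr)=\bE\bigl(H_{ai,dj}\overline{H_{a'i',d'j'}}\bigr)
 =\frac{\delta_{aa'}\delta_{dd'}\delta_{ii'}\delta_{jj'}}{mN_A},\\
 \bE\bigl(G_{ai,dj}\overline{H_{a'i',d'j'}}\bigr)=\frac{\delta_{aa'}\delta_{dd'}\delta_{ij'}\delta_{ji'}}{mN_A}.
\end{gathered}
\end{equation}
Summing over the column index or over the row index gives, for $K,L\in\{G,H\}$,
\begin{equation}\label{eq:scalar}
 \bE(KL^*)=\frac{N_D}{N_A}\,\rho\, I,\qquad \bE(K^*L)=\rho\, I,\qquad
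 \rho=\begin{cases}1&\text{if $K,L$ are the same letter},\\ y&\text{otherwise.}\end{cases}
\end{equation}

\subsection{Words at large \texorpdfstring{$N_A$}{NA}}
A \emph{word} is a product $w=L_1\cdots L_{2k}$ of letters $G,H,G^*,H^*$ in which starred and unstarred letters alternate. We set $\tau(w)=\lim\bE\tr w$, with $\tau=1$ for the empty word. By \eqref{eq:scalar}, $\tau(KL^*)=c\rho$ and $\tau(K^*L)=\rho$.

\begin{lemma}\label{lem:wick}
For every word of length $2k\ge2$ the limit $\tau$ exists, lies between $0$ and $4^k\max(1,c)^k$, and satisfies
\begin{equation}\label{eq:SD}
 \tau(L_1\cdots L_{2k})=\sum_{p=1}^{k}\tau(L_1L_{2p})\,\tau(L_2\cdots L_{2p-1})\,\tau(L_{2p+1}\cdots L_{2k}).
\end{equation}
\end{lemma}

\begin{proof}
Expand $\tr w$ as a sum over $2k$ indices, one between any two cyclically consecutive letters. Each index consists of a large label ($a$ or $d$) and a label in $\{1,\dots,m\}$. Wick's formula states that the expectation of a product of centered jointly Gaussian variables is the sum, over all pairings of the factors, of the products of the expectations of the pairs. Hence $\bE\tr w$ is a sum of contributions, one for each pairing of the starred letters with the unstarred ones.

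Suppose that a pairing joins two neighbours $L_p,L_{p+1}$, with $1\le p<2k$. The index between them occurs in their covariance only. Summing over it produces the matrix $\bE(L_pL_{p+1})$, which is scalar by \eqref{eq:scalar}. We may thus delete the two letters, at the cost of the factor $\bE\tr(L_pL_{p+1})$. We repeat this as long as possible.

A non-crossing pairing is deleted entirely, so its contribution tends to the product of $\tau(L_pL_q)$ over its pairs $p<q$.

A pairing with a crossing leaves a word of some length $2\ell>0$ in which no neighbours are paired. By \eqref{eq:cov}, the large label to the right of a letter must equal the large label to the left of its partner. Hence each of the $2\ell$ large labels is tied to another one, except perhaps the label between the last letter and the first. At most $\ell$ of them are therefore free. The $\ell$ covariances and the normalization of the trace give a factor $O(N_A^{-\ell-1})$, and $m$ is fixed, so the contribution is $O(1/N_A)$.

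We conclude that
\[
 \tau(L_1\cdots L_{2k})=\sum_{\pi}\ \prod_{\{p<q\}\in\pi}\tau(L_pL_q),
\]
where $\pi$ runs over the non-crossing pairings of $\{1,\dots,2k\}$, all of which join odd positions to even ones. There are at most $4^k$ of them, which gives the bound. Sorting them by the partner $2p$ of $1$ gives \eqref{eq:SD}.
\end{proof}

\section{The unbalanced regime}\label{sec:unbalanced}

\subsection{The equation for the resolvent}
The resolvent of \cite{Dar19} is the generating function of the limiting moments,
\[
 W(z)=\sum_{n\ge0}M_nz^{-n-1},\qquad M_n=\lim\frac{\bE\Tr(P^n)}{(mN_A)^{2n+1}} .
\]
By \eqref{eq:P} and Lemma \ref{lem:wick}, these limits exist and the series converges for $|z|>16\max(1,c)^2$. All the series below converge in the same domain.

\begin{theorem}\label{thm:main}
Let $m\ge1$ be fixed, $y=1/m$, and let $N_A\to\infty$ with $N_D/N_A\to c\in(0,\infty)$. Then $T=W(zW+c-1)$ satisfies
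\begin{equation}\label{eq:cubic}
 zT\Bigl[\bigl(1+(1-y^2)T\bigr)^2-4T\Bigr]=c+(c-1)(c-y^2)T .
\end{equation}
Equivalently,
\begin{equation}\label{eq:sextic}
\begin{aligned}
 &(1-y^2)^2z^4\,W^6+3(c-1)(1-y^2)^2z^3\,W^5\\
 &\quad+\bigl[3(c-1)^2(1-y^2)^2z^2-2(1+y^2)z^3\bigr]W^4\\
 &\quad+\bigl[(c-1)^3(1-y^2)^2z-4(c-1)(1+y^2)z^2\bigr]W^3\\
 &\quad+\bigl[z^2-(c-1)\bigl(3c-2+(2c-3)y^2\bigr)z\bigr]W^2\\
 &\quad+\bigl[(c-1)z-(c-1)^2(c-y^2)\bigr]W-c=0 .
\end{aligned}
\end{equation}
\end{theorem}

Equation \eqref{eq:sextic} is the equation of \cite[Theorem 3.1]{Dar19}, with its coefficients grouped.

\medskip
\noindent{\bf The periodic word.}
We only need the subwords formed by consecutive letters of the periodic word $GG^*HH^*GG^*HH^*\cdots$. For $k\ge0$, set
\[
 f_k=\tau(\underbrace{GG^*HH^*GG^*\cdots}_{2k\text{ letters}}),\qquad
 g_k=c\,\tau(\underbrace{G^*HH^*GG^*H\cdots}_{2k\text{ letters}}).
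\]
Exchanging the two middle indices of $X$ preserves its law and exchanges $G$ with $H$. So any such subword of length $2k$ has value $f_k$ if its first letter is unstarred, and $g_k/c$ if it is starred. By \eqref{eq:P} and the cyclicity of $\Tr$,
\begin{equation}\label{eq:cyclic}
 f_0=1,\qquad g_0=c,\qquad f_{2n}=g_{2n}=M_n\quad(n\ge1),
\end{equation}
because the factor $c$ in $g_{2n}$ compensates for the ratio $N_D/N_A$ of the sizes of the matrices.

Let $\epsilon_p=1$ for even $p$ and $\epsilon_p=y$ for odd $p$. Apply \eqref{eq:SD}, and let $2p$ be the number of letters between the first letter and its partner. An initial $G$ has partner $G^*$ for even $p$ and $H^*$ for odd $p$, so the pair has value $c\epsilon_p$. An initial $G^*$ has partner $H$ for even $p$ and $G$ for odd $p$, so the pair has value $\epsilon_{p+1}$. Therefore
\begin{equation}\label{eq:rec}
 f_{k+1}=\sum_{p+q=k}\epsilon_p\,g_pf_q,\qquad
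 g_{k+1}=\sum_{p+q=k}\epsilon_{p+1}\,f_pg_q .
\end{equation}
For instance $f_1=c$, $g_1=cy$ and $M_1=f_2=c^2+cy^2$.

\medskip
\noindent{\bf Generating functions.}
We separate even and odd indices. Besides $W=\sum_{n\ge0}f_{2n}z^{-n-1}$, we introduce
\[
 U=\sum_{n\ge0}g_{2n}z^{-n},\qquad
 \alpha=\sum_{n\ge0}f_{2n+1}z^{-n-1},\qquad
 \beta=y\sum_{n\ge0}g_{2n+1}z^{-n-1}.
\]
By \eqref{eq:cyclic} we have $U=zW+c-1$, so that $T=UW$.

\begin{proposition}\label{prop:system}
These series satisfy
\begin{equation}\label{eq:system}
 \alpha(1-\beta)=T,\qquad \beta(1-\alpha)=y^2T,\qquad zW-1=\alpha U+\beta zW .
\end{equation}
\end{proposition}

\begin{proof}
Splitting the sums in \eqref{eq:rec} by the parity of $p$ gives, for $n\ge0$,
\begin{align*}
 f_{2n+1}&=\sum_{r+s=n}g_{2r}f_{2s}+y\sum_{r+s=n-1}g_{2r+1}f_{2s+1},\\
 g_{2n+1}&=y\sum_{r+s=n}f_{2r}g_{2s}+\sum_{r+s=n-1}f_{2r+1}g_{2s+1},\\
 f_{2n+2}&=\sum_{r+s=n}g_{2r}f_{2s+1}+y\sum_{r+s=n}g_{2r+1}f_{2s}.
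\end{align*}
Multiply these lines by $z^{-n-1}$, $yz^{-n-1}$ and $z^{-n-1}$ respectively, and sum over $n$. We obtain $\alpha=T+\alpha\beta$, $\beta=y^2T+\alpha\beta$ and $zW-1=\alpha U+\beta zW$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:main}.}
Since $U=zW+c-1$, the third relation of \eqref{eq:system} can be written in two ways:
\[
 (1-\alpha-\beta)\,zW=1+(c-1)\alpha,\qquad (1-\alpha-\beta)\,U=c-(c-1)\beta .
\]
Multiplying them and using the first two relations, we get
\[
 (1-\alpha-\beta)^2\,zT=c+(c-1)\bigl[c\,\alpha(1-\beta)-\beta(1-\alpha)\bigr]=c+(c-1)(c-y^2)T .
\]
The first two relations also give $\alpha-\beta=(1-y^2)T$, whence
\[
 (1-\alpha-\beta)^2=(1+\alpha-\beta)^2-4\alpha(1-\beta)=\bigl(1+(1-y^2)T\bigr)^2-4T .
\]
This proves \eqref{eq:cubic}. Ordered by powers of $T$, that equation reads
\[
 (1-y^2)^2z\,T^3-2(1+y^2)z\,T^2+\bigl[z-(c-1)(c-y^2)\bigr]T-c=0,
\]
and substituting $T=zW^2+(c-1)W$ gives \eqref{eq:sextic}. \qed

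\begin{remark}
It is reported in \cite{Dar19}, on the basis of computer algebra, that \eqref{eq:sextic} is solvable by radicals. The reason is now visible. One solves \eqref{eq:cubic}, which is cubic in $T$ for $m\ge2$ and quadratic for $m=1$, and then takes
\[
 W=\frac{1-c+\sqrt{(c-1)^2+4zT}}{2z}.
\]
The relevant root is the one with $T\sim c/z$ at infinity, and the square root is the branch that tends to $c+1$.
\end{remark}

\begin{remark}
The recursion \eqref{eq:rec} defines polynomials in $c$ and $y$, so we may set $y=0$ in \eqref{eq:system}. Then $\beta=0$ and $\alpha=T$, and the third relation becomes $zW-1=W(zW+c-1)^2$. This is the cubic equation of the balanced regime \cite[Proposition 2.2]{Dar19}, obtained without the extra factor that appears when one sets $y=0$ in \eqref{eq:sextic}.
\end{remark}

\begin{remark}
Although they are derived differently, the relations \eqref{eq:system} and $U=zW+c-1$ are equivalent to the petal equations of \cite[Proposition 3.5 and Lemma 3.6]{Dar19}. In the notation of that paper, the dictionary is $x=z^{-1/2}$, $S_{01}=zW$, $S_{00}=\alpha/x$, $B_{00}=xU$ and $B_{01}=\beta$. The elimination above therefore also replaces the Gr\"obner basis in the original argument.
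\end{remark}

\end{document}
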